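# A dominance threshold for the nested cross interpolation of random tensor trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cross interpolation, at the true ranks, of a random tensor train perturbed by small random noise. The core entries are independent uniform or Gaussian variables, the mode size $n\ge2$ and the rank $r\ge2$ are fixed, and the dimension $d$ grows. We prove that with high probability, in the small noise limit, nested maximum-volume sets lose a factor of at least $e^{cd}$ in the Chebyshev norm. So do all two-side nested sets whose local interpolation coefficients are bounded by a fixed $\tau<r$. This threshold is exact: for $\tau=r$ we construct two-side nested sets which with high probability lose at most $d^{1+o(1)}$. For Gaussian cores and large $r$, the growth rate for two-side maximum-volume sweeps is $r^{-1/2}$ up to a factor $O(\ln^2 r)$.

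*AMS:* 15A69, 65D05, 65F99, 60J80.

## 1. Introduction

An array with many indices can rarely be computed in full, even when each entry is cheap. The *tensor train* (TT) format [11] stores such an array in $O(dnr^2)$ numbers, and the cross formula of Oseledets and Tyrtyshnikov [12] finds these numbers from equally few entries. When the array is only close to a tensor train, the accuracy depends on which entries are read.

For matrices, the maximum-volume cross is within a factor $(r+1)^2$ of the best approximation in the Chebyshev norm [8, 17]. Savostyanov [16, Thm. 1] extended this to tensor trains, with a factor $(2r+\kappa r+1)^{\lceil\log_2d\rceil}(r+1)^2$, where $\kappa$ measures the conditioning of the cross. Osinsky [13] obtained a bound free of $\kappa$, and Qin et al. [15] treated the Frobenius norm.

The sets in [16, Thm. 1] require a search in exponentially large matrices. Practical algorithms use *nested* sets, built one index at a time. At each step they choose a *dominant* submatrix [7], so that the local interpolation coefficients are bounded by a tolerance $\tau$ close to one. For nested maximum-volume sets the coefficient in [16, Thm. 2] is of order $r^d$, and a recent bound for nested pivots [9, App. D] is also exponential. On random tensor trains, however, the coefficients measured in [16, Sec. 7.1] are small. That paper closes by asking for nested sets with a moderate coefficient.

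This resembles Gaussian elimination with partial pivoting, where the growth is exponential in the worst case and polynomial on random matrices [10]. We show that tensor trains behave differently. In the random model of [16] and in its Gaussian version, with fixed $n,r\ge2$ and small noise, the following statements hold with high probability as $d\to\infty$.

* The sets of [16, Thm. 2] lose a factor of at least $e^{cd}$. So does every two-side nested cross with a fixed tolerance $\tau<r$, and so does the greedy algorithm of [16] started from $(1,\ldots,1)$ (Thm. 1).
* With the tolerance $\tau=r$ there is a two-side nested cross with the coefficient at most $d^{1+o(1)}$ (Thm. 2). This answers the question of [16] for random tensor trains.
* For Gaussian cores and large $r$, two-side maximum-volume sweeps have the coefficient $\exp(d\,r^{-1/2+o(1)})$ (Thm. 3).

Thus the exponential dependence on $d$ in [16, Thm. 2] cannot be removed even for typical input. We know of no earlier lower bound of this kind for random tensor trains.

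Sec. 2 describes the model and linearizes the cross formula. Sec. 3 proves the lower bound, Sec. 4 constructs the good nested sets, and Sec. 5 estimates the growth rate.

## 2. Notation, definitions and preliminaries

Fix $n,r\ge2$. Put $[n]=\{1,\ldots,n\}$, $\ell=\lceil\log_nr\rceil$ and $r_k=\min(r,n^k,n^{d-k})$, so that $r_k=r$ for $\ell\le k\le d-\ell$. Consider the tensor train
$$X(i_1,\ldots,i_d)=G_1(i_1)\cdots G_d(i_d),\qquad G_k(i_k)\in\mathbb R^{r_{k-1}\times r_k},\quad i_k\in[n].\tag{1}$$
The entries of the *cores* $G_k$ are independent, and are either all uniform on $[0,1]$ or all $N(0,1/r)$. We interpolate
$$A=X+\mu R,\tag{2}$$
where the entries of $R$ are uniform on $[0,1]$, independent of each other and of $X$. The uniform case is the test of [16, Sec. 7.1], with $\mu$ rescaled and the border ranks reduced to their attainable values.

We write $|A|$ for the largest modulus of an entry, and $\operatorname{dist}(A)$ for the infimum of $|A-Y|$ over all $Y$ of the form (1). The convex hull of $S\cup(-S)$ is denoted by $\operatorname{aconv}S$. *With high probability* means with probability tending to one as $d\to\infty$. Unless stated otherwise, constants may depend on $n,r,\tau$ but not on $d$.

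A *cross* consists of sets $I^{\le k}\subset[n]^k$ and $I^{>k}\subset[n]^{d-k}$ of size $r_k$, for $k=1,\ldots,d-1$. The sets $I^{\le0}$ and $I^{>d}$ contain only the empty multi-index. With $A_k=A(I^{\le k},I^{>k})$, the cross formula is
$$\tilde A(i_1,\ldots,i_d)=A(i_1,I^{>1})\,A_1^{-1}\,A(I^{\le1},i_2,I^{>2})\,A_2^{-1}\cdots A_{d-1}^{-1}\,A(I^{\le d-1},i_d).\tag{3}$$
It reproduces any tensor of the form (1) whose intersection matrices are nonsingular [12]. We call $I^{\le k-1}\times[n]\times I^{>k}$ the $k$-th *block* of the cross.

A cross is *left nested* if $I^{\le k}\subset I^{\le k-1}\times[n]$ for all $k$. It is *left $\tau$-dominant* for $A$ if, in addition,
$$\left|A(I^{\le k-1},i_k,I^{>k})\,A_k^{-1}\right|\le\tau,\qquad i_k\in[n],\quad k=1,\ldots,d-1.\tag{4}$$
The right versions are obtained by reversing the order of the modes. The model is invariant under this reflection, so every statement about left sets also holds for right sets. For a *two-side nested* cross, $\tilde A=A$ on all blocks [16, Thm. 4]. This is the *interpolation property*.

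Define the rows $u(i_{\le k})=G_1(i_1)\cdots G_k(i_k)$ and the columns $v(i_{>k})=G_{k+1}(i_{k+1})\cdots G_d(i_d)$.

**Lemma 1.** Almost surely, for every $k$, the numbers $|\det u(I)|$ over all $r_k$-element sets $I\subset[n]^k$ are nonzero and pairwise distinct.

*Proof.* Fix $I$. For $j\le k$ its elements have at most $\min(r_k,n^j)\le r_j$ different prefixes of length $j$. Enumerate them. Put a one in position $(a,b)$ of $G_j(i)$ if the $b$-th prefix of length $j$ is the $a$-th prefix of length $j-1$ followed by $i$, and put zeros elsewhere. For these cores $u(I)$ is the identity, and $u(p)=0$ for $p\notin I$. Hence $\det u(I)$ and $\det u(I)\pm\det u(I')$, $I'\ne I$, are nonzero polynomials in the core entries. ∎

Since $X(I,J)=u(I)v(J)$, all crosses of $X$ are almost surely nonsingular. Also, for small $\mu$ every maximum-volume choice for $A$ coincides with the choice for $X$. The two nested constructions of [16] therefore take the following form.

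* In the *sweep cross* [16, Sec. 5], $I^{\le k}$ maximizes $|\det u(I)|$ over $I\subset I^{\le k-1}\times[n]$, and the right sets are chosen symmetrically. By Cramer's rule this cross is $1$-dominant for $X$ on both sides.
* The cross of [16, Thm. 2] has the same right sets. Its left sets maximize $|\det u(I)|$ without restrictions.

For any cross, introduce the Lagrange functions
$$L_k(i_{\le k})=u(i_{\le k})\,u(I^{\le k})^{-1}=X(i_{\le k},I^{>k})X_k^{-1},\qquad M_k(i_{>k})=v(I^{>k})^{-1}v(i_{>k}),$$
with $L_0=M_d=1$. Their Lebesgue constants are $\lambda_k=\max\|L_k(i_{\le k})\|_1$ and $\lambda_k'=\max\|M_k(i_{>k})\|_1$. Let $\Lambda$ be the largest of these constants, and let $\beta=\max_k\sum_{s,t}|X_k^{-1}(t,s)|$. Define
$$(\mathcal PE)(i)=\sum_{k=1}^dL_{k-1}(i_{\le k-1})E(I^{\le k-1},i_k,I^{>k})M_k(i_{>k})-\sum_{k=1}^{d-1}L_k(i_{\le k})E(I^{\le k},I^{>k})M_k(i_{>k}).\tag{5}$$
This is an oblique tangent space projector of the kind studied by Dektor [6]. For any $m$, each term of (5) factors through $u(i_{\le m})$ or through $v(i_{>m})$. Thus, for some vector functions $y,y'$,
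$$(\mathcal PE)(i)=u(i_{\le m})\,y(i_{>m})+y'(i_{\le m})\,v(i_{>m}).\tag{6}$$

**Lemma 2.** Let $X$ be any tensor (1) with nonsingular $X_k$, and let $A=X+E$. Then $\tilde A=X+\mathcal PE+o(|E|)$ as $E\to0$. If $16d\beta\Lambda|E|\le1$, then all $A_k$ are nonsingular and
$$|A-\tilde A|\le17d\Lambda^2\operatorname{dist}(A).$$

*Proof.* Substitute $X+E$ into (3) and expand the inverses in Neumann series. The terms of degree zero and one give $X+\mathcal PE$.

At most $(2d)^j$ terms contain $j$ submatrices of $E$. In such a term, the product before the first submatrix is a value of some $L_k$, and the product after the last is a value of some $M_k$. Between two consecutive submatrices stands a matrix
$$X_p^{-1}L_k(I^{\le p},i_{p+1},\ldots,i_k),\qquad p\le k,$$
whose entries have the sum of moduli at most $\beta\Lambda$. The term is therefore at most $\Lambda^2|E|^j(\beta\Lambda)^{j-1}$ in modulus. Summation over $j\ge1$ gives
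$$|\tilde A-X|\le4d\Lambda^2|E|\qquad\text{if }4d\beta\Lambda|E|\le1.\tag{7}$$

Now let $16d\beta\Lambda|E|\le1$, and let $Y=X+F$ be of the form (1) with $|A-Y|\le|E|$. Then $\beta|F|\le1/4$, and the Neumann series shows that $\beta$ at most doubles when $X$ is replaced by $Y$. So does $\Lambda$, by the identity
$$Y(p,I^{>k})Y_k^{-1}=L_k(p)+\bigl(F(p,I^{>k})-L_k(p)F_k\bigr)Y_k^{-1}$$
and its reflection. Applying (7) to $Y$ gives $|A-\tilde A|\le(1+16d\Lambda^2)|A-Y|$. ∎

In the model (2), the *coefficient* of a fixed cross is
$$q=\lim_{\mu\to0}\frac{|A-\tilde A|}{|A-X|}=\frac{|\mathcal PR-R|}{|R|}\ge|\mathcal PR|-1.\tag{8}$$
As $\operatorname{dist}(A)\le|A-X|$, lower bounds for $q$ apply to the quasioptimality factor as well. For comparison, the unrestricted maximum-volume cross has $\Lambda\le r$, and hence $q\le17dr^2$.

## 3. Dominant nested indices

Let $K_k=\operatorname{aconv}\{u(p):p\in[n]^k\}$, and let $\|\cdot\|_{(k)}$ be the norm with the unit ball $K_k$. We measure the selected rows by
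$$\rho_k=\max_{s\in I^{\le k}}\|u(s)\|_{(k)}.$$
Since $K_kG_{k+1}(i)\subset K_{k+1}$, extending a multi-index never increases its norm. In particular, $\rho_k$ does not increase along left nested sets, so a loss made at one step is never recovered.

We first find a short sequence of cores which forces a loss. Let $H_1,\ldots,H_{4r}$ be cores made of $r\times r$ matrices. The *children* of a row $x$ at step $j$ are the rows $xH_j(i)$, $i\in[n]$, and *descendants* are defined by iteration. A *$\tau$-run* is a sequence $S_0,\ldots,S_{4r}$ of $r$-tuples of rows such that

* $S_j$ consists of children of members of $S_{j-1}$;
* each child of a member of $S_{j-1}$ is a linear combination of $S_j$ with coefficients at most $\tau$ in modulus.

The tuples may be linearly dependent. Let $\mathcal D(S_0)$ be the aconv of all descendants of $S_0$ after $4r$ steps.

**Lemma 3.** Let $1\le\tau<r$. There are $\theta<1$ and a sequence of $4r$ cores with entries in $[0,1]$ such that for all sufficiently close sequences $H$:

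1. every $\tau$-run satisfies $S_{4r}\subset\theta\,\mathcal D(S_0)$;
2. $xH_1(1)\cdots H_{4r}(1)\in\theta\,\mathcal D(\{x\})$ for every row $x$.

*Proof.* Choose $1/r<\alpha<1/\tau$ and $1/(r\alpha)<\theta<1$. Let $e_1,\ldots,e_r$ be the unit rows, $e=e_1+\cdots+e_r$, and $z=\alpha e$. We specify a core by the pair $(H(1),H(2))$ and set $H(i)=0$ for $i>2$. Put
$$\mathsf P=(e_1^\top e_1,\,0),\qquad\mathsf B=(\mathrm{Id},\,e_1^\top z),\qquad\mathsf C=(e^\top e_1,\,0).$$
Let $\mathsf S$ stand for $r-1$ consecutive copies of the pair (identity, cyclic shift). The nonzero matrix products along $\mathsf S$ are exactly the $r$ powers of the shift. Our sequence is
$$\mathsf{S\;P\;S\;P\;S\;B\;C\;S}.$$

Consider a $\tau$-run for this sequence in which $S_0$ has a nonzero member. By induction, $S_j$ has the same span as all descendants of $S_0$ at step $j$. We follow the run.

* After the first $\mathsf{SP}$, all descendants are multiples of $e_1$, and not all are zero.
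* After the second $\mathsf S$, they are multiples of unit rows and span $\mathbb R^r$. The tuple is therefore $t_1e_1,\ldots,t_re_r$, with all $t_j\neq0$. Put $t=t_1$.
* After the second $\mathsf P$, the only nonzero row in the tuple is $te_1$. After the third $\mathsf S$, the tuple is $te_1,\ldots,te_r$.
* At $\mathsf B$, the nonzero children are $te_1,\ldots,te_r,tz$, and the next tuple is a basis chosen from them. A basis containing $tz$ omits some $te_j$, whose expansion has the coefficient $1/\alpha>\tau$ at $tz$. Hence $tz$ is discarded.
* After $\mathsf{CS}$, each member of the tuple is zero or some $te_j$. The discarded row $tz$ has the descendants $r\alpha te_1,\ldots,r\alpha te_r$.

Thus some $r$ descendants form a basis in which each final row has coordinates of $\ell_1$-norm at most $1/(r\alpha)$. The same is true in statement 2 for $x\ne0$. There the final row is $x_1e_1$, and the descendants include all $r\alpha te_j$, where $t$ is a coordinate of $x$ of largest modulus.

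Suppose statement 1 fails for sequences arbitrarily close to ours. Scale each violating run so that the longest row of $S_0$ has Euclidean length one. Pass to a subsequence in which the same children are selected, and in which $S_0$ and all expansion coefficients converge. The limit is a $\tau$-run for our sequence, so it has a basis as above. By continuity, far enough along the subsequence the corresponding descendants still form a basis, and the final rows have coordinates of $\ell_1$-norm less than $\theta$. This is a contradiction. Statement 2 follows in the same way, from a convergent subsequence of unit rows $x$. ∎

We call the neighborhood provided by Lemma 3 a *trap*. Next we show that small selected rows lead to a large error, whatever the right sets are.

**Lemma 4.** Let $d\ge8\ell$, $m=\lfloor d/4\rfloor$ and $N=dnr^2$. Fix $X$ and a nonsingular left nested cross. If $t>0$ and $4Nt\rho_m\le1$, then
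$$\mathbb P_R\{|\mathcal PR|\le t\}\le3\,(4Nt\rho_m)^{d/2}.$$

*Proof.* For $m<k\le d-\ell$, $(s,a)\in(I^{\le k-1}\times[n])\setminus I^{\le k}$ and $j\in I^{>k}$, consider the tensor
$$T(i)=L_{k-1,s}(i_{\le k-1})\,\delta_{a,i_k}\,M_{k,j}(i_{>k}).$$
Adding a multiple of $T$ to $X$ changes only the $k$-th core. Formula (3) reproduces such a tensor when the multiple is small, so $\mathcal PT=T$.

The tensor $T$ equals one at $(s,a,j)$ and vanishes at the other such points of level $k$. It also vanishes at those of higher levels, because their prefixes of length $k$ lie in $I^{\le k}$. Hence these $(d-\ell-m)(n-1)r^2$ tensors are linearly independent.

Let $W$ be the subspace of their span which vanishes on the blocks $1,\ldots,m$. This imposes at most $mnr^2$ conditions, so
$$\dim W\ge(n-1)r^2(d-\ell-3m)\ge d/2.$$
Every $T\in W$ has the form $u(i_{\le m})y(i_{>m})$. All positions in the remaining blocks have a prefix in $I^{\le m}$, so the entries of $T$ there are at most $\rho_m|T|$ in modulus.

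Let $D$ be the union of all blocks; then $\#D\le N$. The operator $\mathcal P$ reads only the entries in $D$. Restriction to $D$ therefore maps $W$ injectively onto a subspace $W'\subset\mathbb R^D$, and
$$|f|\le\rho_m|\mathcal Pf|,\qquad f\in W'.\tag{9}$$

In the ball $\{f\in W':|f|\le1/(2N)\}$ choose a maximal set of points with pairwise distances above $2t\rho_m$. By comparison of volumes, it has at least $(4Nt\rho_m)^{-d/2}$ points. By (9), the translates of $\{R\in[0,1]^D:|\mathcal PR|\le t\}$ by these points are disjoint. They all lie in a cube of volume at most $(1+1/N)^N<3$. ∎

**Theorem 1.** Fix $n,r\ge2$ and $1\le\tau<r$, and let $A$ be given by (2), with uniform or Gaussian cores. There is $c>0$ such that for large $d$ the following holds with probability at least $1-e^{-cd}$. For all sufficiently small $\mu>0$ (depending on $X$ and $R$),
$$|A-\tilde A|\ge e^{cd}\,|A-X|$$
simultaneously for

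* (a) every two-side nested cross which is left or right $\tau$-dominant, for $X$ or for $A$;
* (b) the nested maximum-volume cross of [16, Thm. 2];
* (c) every two-side nested cross which has the position $(1,\ldots,1)$ in one of its blocks.

*Proof.* Fix $\tau'\in(\tau,r)$. There are finitely many crosses, and all are nonsingular for $X$. Hence for small $\mu$, $\tau$-dominance for $A$ implies $\tau'$-dominance for $X$. By (8), it suffices to bound $|\mathcal PR|$ from below.

Cut the cores $\ell+1,\ldots,m$, where $m=\lfloor d/4\rfloor$, into groups of $4r$, discarding the remainder. In either ensemble, the groups fall into the trap for $\tau'$ independently and with the same positive probability. By the Chernoff bound, a fixed positive fraction of them do so, except with exponentially small probability.

The rows $u(I^{\le k})$ of a left $\tau'$-dominant cross form a $\tau'$-run in each group. For a group starting after level $k$ we have $\mathcal D(S_0)\subset\rho_kK_{k+4r}$. In a trap, Lemma 3 thus gives $\rho_{k+4r}\le\theta\rho_k$. The norm of $u(1,\ldots,1)$ drops by the same factor. Consequently there is $c_1>0$ such that, except with exponentially small probability,
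$$\rho_m\le\rho\ \text{ for all left }\tau'\text{-dominant crosses},\qquad\|u(1,\ldots,1)\|_{(m)}\le\rho,\qquad\text{where }\rho=e^{-3c_1d}.\tag{10}$$
Fix $X$ satisfying (10) and its reflection.

There are at most $2^{2nrd}$ two-side nested crosses. The cross in (b) is determined by $X$ and is right $1$-dominant. Apply Lemma 4, or its reflection, with $t=e^{c_1d}$. For large $d$, the probability that $|\mathcal PR|\le t$ for some cross in (a) or (b) is at most
$$3\,(2^{2nrd}+1)\,e^{-c_1d^2/2}.$$

For (c), split $(1,\ldots,1)$ into a prefix $s$ of length $m$ and a suffix $s'$. By (10) and its reflection,
$$u(s)=\sum_pa_pu(p),\qquad v(s')=\sum_jb_jv(j),\qquad\|a\|_1,\|b\|_1\le\rho.$$
View $T=\mathcal PR$ as a matrix with rows $i_{\le m}$ and columns $i_{>m}$. By (6), $(\delta_s-a)^\top T(\delta_{s'}-b)=0$. The interpolation property now gives
$$R(1,\ldots,1)=T(s,s')\le3\rho|T|.$$
Since $R(1,\ldots,1)\ge e^{-c_1d}$ with probability $1-e^{-c_1d}$, we obtain $|T|\ge e^{2c_1d}/3$ for all such crosses at once. Any sufficiently small $c$ completes the proof. ∎

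Case (a) includes the sweep cross. It places no restriction on how the sets were found, so additional sweeps do not help. Case (c) includes the greedy Alg. 2 of [16], started from $(1,\ldots,1)$ as in that paper and run to the ranks $r_k$, because it never removes a pivot.

**Remark 1.** The failure can be invisible to the algorithm. On the event (10) and its reflection, take a cross which is $\tau$-dominant for $X$ on both sides. Every position in a *supercore* $I^{\le k-1}\times[n]^2\times I^{>k+1}$ has a prefix in $I^{\le m}$ or a suffix in $I^{>d-m}$. All entries of $X$ at these positions are therefore at most $\rho|X|$ in modulus. Halving them gives a tensor $A$ with $|A-X|\le\rho|X|$ and $\tilde A=X/2$. The cross is still $\tau$-dominant for $A$, and the residual vanishes on every supercore.

## 4. Nested indices through the largest entry

The trap works because dominance forbids the row that later becomes the largest. We now protect one such row at every level.

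Let $i^\star$ satisfy $|X(i^\star)|=|X|$. In the *anchored cross*, $I^{\le k}$ maximizes $|\det u(I)|$ over those $r_k$-element sets $I\subset I^{\le k-1}\times[n]$ which contain $i^\star_{\le k}$. The right sets are defined symmetrically.

One protected row is enough because its descendants soon span the whole space. The next two lemmas quantify this property, known for matrix product states as injectivity [14].

Put $w=2r-1$. For $\ell\le j\le d-\ell-w$, let $\Pi$ range over the products $G_{j+1}(i_{j+1})\cdots G_{j+w}(i_{j+w})$, and set
$$\sigma_j=\min_{\|x\|_2=\|y\|_2=1}\max_\Pi|x\Pi y|,\qquad\sigma_j^+=\max_\Pi\|\Pi\|_2,\qquad\chi_j=\sigma_j^+/\sigma_j.$$

**Lemma 5.** There are $C_0,\gamma>0$ such that $\mathbb P\{\chi_j>t\}\le C_0t^{-\gamma}$ for all $t>0$.

*Proof.* For the cores $\mathsf{SPS}$, the products $\Pi$ include all $r^2$ matrix units. Fix multi-indices which produce them. For arbitrary cores, let $\mathcal M$ be the $r^2\times r^2$ matrix whose rows are the corresponding vectorized products. Then $\det\mathcal M$ is a nonzero polynomial in the core entries.

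We have $\sigma_j\ge\sigma_{\min}(\mathcal M)/r$ and $\|\mathcal M\|_2\le r^{3/2}\sigma_j^+$. Hence
$$\chi_j\le C(\sigma_j^+)^{r^2}/|\det\mathcal M|.$$
The numerator has a finite mean. By the Carbery–Wright inequality [4], a nonzero polynomial $f$ of degree $g$, under a log-concave probability density, satisfies $\mathbb P\{|f|\le\varepsilon\}\le C_f\varepsilon^{1/g}$. Apply this with $\varepsilon=t^{-1/2}$, and apply Markov's inequality to the numerator. ∎

Let $B$ be the Euclidean unit ball and $h_k=\max_{p\in[n]^k}\|u(p)\|_2$. Let $\eta_k$ be the least number with $h_kB\subset\eta_kK_k$. Put $Q_k=\operatorname{aconv}u(I^{\le k})$, so that $\lambda_k$ is the least number with $K_k\subset\lambda_kQ_k$.

**Lemma 6.** We have $\eta_{j+w}\le\chi_j$. If $Q_kG_{k+1}(i)\subset2rQ_{k+1}$ for all $i$ and all $k\le d-2$, then also
$$\lambda_{k+1}\le2r\lambda_k,\qquad\lambda_{j+w}\le(2r)^w\chi_j\,\frac{h_j}{\|u(s)\|_2}\quad\text{for every }s\in I^{\le j}.\tag{11}$$

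*Proof.* Comparing support functions, we find for every row $x$ that
$$\sigma_j\|x\|_2B\subset\operatorname{aconv}\{x\Pi\}\subset\sigma_j^+\|x\|_2B.$$
Thus $K_{j+w}\supset\sigma_jh_jB$ and $h_{j+w}\le\sigma_j^+h_j$, which proves the first claim. The first inequality in (11) holds because $K_{k+1}$ is the aconv of the sets $K_kG_{k+1}(i)$. For $x=u(s)$,
$$K_{j+w}\subset\sigma_j^+h_jB\subset\frac{\chi_jh_j}{\|x\|_2}\operatorname{aconv}\{x\Pi\}\subset\frac{\chi_jh_j}{\|x\|_2}(2r)^wQ_{j+w}.\qquad∎$$

**Theorem 2.** Fix $n,r\ge2$, and let $X$ have uniform or Gaussian cores. The anchored cross is two-side nested and almost surely $r$-dominant for $X$ on both sides. There is a constant $C$ such that, with high probability, every tensor $A$ with $|A-X|\le d^{-C}|X|$ satisfies
$$|A-\tilde A|\le d\,e^{C\sqrt{\ln d}}\operatorname{dist}(A).$$

*Proof.* Put $u^\star_k=u(i^\star_{\le k})$. From $|X|=|u_k^\star\,v(i^\star_{>k})|\le\|u^\star_k\|_{(k)}|X|$ we get $\|u^\star_k\|_{(k)}=1$.

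Expand $u(p)$, $p\in I^{\le k-1}\times[n]$, in the basis $u(I^{\le k})$. By Cramer's rule and the maximality of the volume, every coefficient except the one at $u^\star_k$ has modulus at most one. All rows involved lie in $K_k$, so the triangle inequality for $\|\cdot\|_{(k)}$ bounds the remaining coefficient by $1+(r_k-1)\le r$. This proves $r$-dominance. The moduli of the coefficients sum to less than $2r$, so Lemma 6 applies.

Since $\|u^\star_j\|_{(j)}=1$, we have $h_j/\|u^\star_j\|_2\le\eta_j\le\chi_{j-w}$. Hence
$$\lambda_{j+w}\le(2r)^w\chi_{j-w}\chi_j.\tag{12}$$
The right side depends on $2w$ consecutive cores only, and not on $i^\star$.

Put $J=\lceil\sqrt{\ln d}\,\rceil$ and define $t$ by $2C_0t^{-\gamma}=e^{-2J}$. Cut the cores $\ell+1,\ldots,d-\ell$ into groups of $2w$, discarding the remainder. Call a group *good* if both of its halves have $\chi\le t$. The groups are independent, so the probability that some $J$ consecutive groups all fail to be good is at most $de^{-2J^2}\le1/d$.

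Outside this event, every level $k$ is at most $O(J)$ steps after level $0$ or after the end of a good group. By (11) and (12), $\lambda_k=e^{O(J)}$. With the reflected estimate, $\Lambda=e^{O(\sqrt{\ln d})}$.

It remains to bound $\beta$. Since $h_kB\subset\eta_k\lambda_kQ_k$, each row of $u(I^{\le k})^{-1}$ has $\ell_1$-norm at most $\eta_k\lambda_k/h_k$. Mark the reflected quantities by primes. Using $X_k^{-1}=v(I^{>k})^{-1}u(I^{\le k})^{-1}$ and $|X|\le h_kh_k'$, we obtain
$$\beta|X|\le r\Lambda^2\max_k\eta_k\eta'_k.$$

By Lemma 5, all $\chi_j\le d^{2/\gamma}$ with high probability. This bounds $\eta_k$ for $\ell+w\le k\le d-\ell$. For smaller $k$, the variable $\eta_k$ is almost surely finite and its law does not depend on large $d$. For the last levels, comparison of support functions gives
$$\eta_k\le\eta_{k-1}\,\frac{\max_i\|G_k(i)\|_2}{\min_{\|y\|_2=1}\max_i\|G_k(i)y\|_2}.$$
The fraction is almost surely finite because $nr_{k-1}\ge r_k$, and its law depends only on $d-k$. Therefore $\beta|X|\le d^{O(1)}$ with high probability, and Lemma 2 completes the proof. ∎

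In particular, the anchored cross has $q\le d^{1+o(1)}$ together with the interpolation property. The condition $\tau<r$ in Thm. 1 cannot be relaxed to $\tau\le r$.

## 5. The growth rate for Gaussian cores

The constant in Thm. 1 comes from rare configurations of cores and is not explicit. For Gaussian cores we can estimate the actual rate. The logarithms of the row lengths behave like a branching random walk, of which a sweep keeps only $r$ particles. Selection of this kind reduces the speed by an amount of order at least $\ln^{-2}r$. For independent branches this effect was predicted by Brunet and Derrida [3] and proved by Bérard and Gouéré [2]. Here the branches are dependent, because they are multiplied by the same matrices.

In this section
$$m=d-\ell-1,\qquad\nu=\sqrt{2\ln n},\qquad x(p)=\sqrt{2r}\,\ln\|u(p)\|_2.$$
Consider the extensions of a multi-index $p$ through $r\times r$ cores. By rotation invariance, the joint law of the increments of $x$ does not depend on $u(p)$. Along a fixed branch they are independent copies of $\xi=\sqrt{r/2}\,\ln Z$, where $rZ$ is chi-square with $r$ degrees of freedom. We have
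$$\psi(\zeta):=\ln\mathbb Ee^{\zeta\xi}=\ln\Gamma\bigl(\tfrac r2+\zeta\sqrt{\tfrac r2}\bigr)-\ln\Gamma\bigl(\tfrac r2\bigr)-\zeta\sqrt{\tfrac r2}\,\ln\tfrac r2.$$
By Stirling's expansion, for bounded $\zeta$ the functions $\psi,\psi',\psi''$ equal $\zeta^2/2$, $\zeta$, $1$ up to $O(r^{-1/2})$. Here and in the next two lemmas, $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$. High probability still refers to $d\to\infty$ at fixed $r$.

**Lemma 7.** For large $r$, with high probability $\max_{p\in[n]^m}x(p)\ge(\nu-\ln^{-5/2}r)\,m$.

*Proof.* Consider the tree of descendants of a unit row down to the depth $T=\lceil\ln^3r\rceil$. Let $\kappa_j$ be the largest modulus of the cosine between the rows at two different nodes of depth $j$, with $\kappa_0=0$.

For unit rows $a,a'$, the product $\langle aG(i),a'G(i')\rangle$ is an average of $r$ independent subexponential variables with the mean $\delta_{ii'}\langle a,a'\rangle$. By Bernstein's inequality, it deviates from the mean by more than $r^{-1/3}$ with probability at most $2e^{-c_0r^{1/3}}$, where $c_0$ is absolute. The tree involves at most $Tn^{2T}$ such products, including squared lengths. Hence, with probability at least $1-1/r$,
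$$\kappa_{j+1}\le\frac{\kappa_j+r^{-1/3}}{1-r^{-1/3}}\qquad\text{for all }j<T.$$
On this event $\kappa_j\le2Tr^{-1/3}$, and therefore $\mathbb E\kappa_j^2\le r^{-1/2}$.

Let $\Phi_j$ be the expected maximum of $x$ over the leaves when all increments at depths greater than $j$ are replaced by independent standard normal variables. By [1], the Gaussian branching random walk on the $n$-ary tree satisfies
$$\Phi_0=\nu T-\frac3{2\nu}\ln T+O(1).$$

To compare $\Phi_{j+1}$ with $\Phi_j$, condition on the first $j$ cores and on the increments at depths greater than $j+1$. Both quantities take the form $\mathbb E\max_p(b_p+y_p)$, with the same constants $b_p$, where $p$ runs over at most $n^T$ nodes. For $\Phi_j$ the vector $y$ is standard normal. For $\Phi_{j+1}$ we have $y_p=\sqrt{r/2}\,\ln Z_p$, where each $Z_p$ is distributed as $Z$.

The Chernoff bound gives $\mathbb P\{Z-1-\ln Z>t\}\le2e^{-rt/2}$. Hence replacing $\sqrt{r/2}\,\ln Z_p$ by $Y_p=\sqrt{r/2}\,(Z_p-1)$ changes the expectation by $O(Tr^{-1/2})$.

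The vector $Y$ is a sum of $r$ independent centered vectors, one for each column index of the core. Each summand has coordinates $(g_p^2-1)/\sqrt{2r}$ with standard normal $g_p$. Its variances equal $1/r$, its other covariances lie in $[0,\kappa_j^2/r]$, and the third moment of its Chebyshev norm is $O(T^3r^{-3/2})$.

As in [5], use the smooth maximum $F(y)=t^{-1}\ln\sum_pe^{t(b_p+y_p)}$. It differs from the maximum by $O(T/t)$. The sums of the moduli of its second and third partial derivatives are at most $2t$ and $6t^2$. Replace the summands of $Y$ one at a time by independent $N(0,\mathrm{Id}/r)$ vectors, and apply Taylor's formula. With $t=r^{1/6}$ we get
$$|\Phi_{j+1}-\Phi_j|=O\bigl(T/t+t\,\mathbb E\kappa_j^2+t^2T^3r^{-1/2}\bigr)=O(T^3r^{-1/6}).$$
Since $T^4r^{-1/6}\to0$, it follows that $\Phi_T=\nu T-O(\ln T)$.

Start from any multi-index of length $\ell$, and repeatedly append the $T$ indices which maximize $x$. The gains are independent and identically distributed with the mean $\Phi_T$. The initial value, and the increment over the last fewer than $T$ steps along a fixed branch, are bounded in probability. The law of large numbers proves the lemma, because $(\ln T)/T=o(\ln^{-5/2}r)$. ∎

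The next proof adapts the first moment estimate for a walk confined to a strip, which underlies the upper bound in [2]. It needs no independence between branches.

**Lemma 8.** Let $\varepsilon>0$ and let $r$ be large. If the sets $I^{\le k}$ are left nested and each $I^{\le k}$ is determined by the first $k$ cores, then with high probability
$$\max_{s\in I^{\le m}}x(s)\le\Bigl(\nu-\frac{(\pi^2-\varepsilon)\,\nu}{2\ln^2r}\Bigr)m.$$

*Proof.* Fix a small $\alpha>0$ and put
$$b=\frac{(1+\alpha)\ln r}{\nu},\quad\omega=\frac{(1-\alpha)\pi}{b},\quad\delta=\frac{(1-\alpha)\omega^2}{2\nu},\quad\zeta=\nu-\delta,\quad a=\psi'(\zeta).$$
Then $a=\nu-\delta+O(r^{-1/2})$, and for large $r$
$$g:=\ln n+\psi(\zeta)-\zeta a=\nu\delta-\delta^2/2+O(r^{-1/2})\le(1-\alpha)\omega^2/2.$$

For this proof, continue the first $m$ cores by an infinite independent sequence of $r\times r$ Gaussian cores. For $p$ of length $k$ put $y(p)=x(p)-ak$. For $s$ of length at least $\ell$, let $W(s)$ be the sum of $y(p)-y(s)$ over all extensions $p$ of $s$ such that $y-y(s)$ stays in $[0,b]$ at the intermediate prefixes and exceeds $b$ at $p$.

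Let $\mathbb P_\zeta$ be the law of the walk $y_j$, $y_0=0$, whose steps $\xi-a$ are tilted by the density $e^{\zeta\xi-\psi(\zeta)}$. Sum over the $n^j$ extensions by $j$ indices and change the measure. As $ye^{-\zeta y}$ decreases for $y\ge b$,
$$\mathbb EW\le be^{-\zeta b}\sum_{j\ge1}e^{gj}\,\mathbb P_\zeta\{y_1,\ldots,y_{j-1}\in[0,b]\}.\tag{13}$$

Under $\mathbb P_\zeta$ a step $\Delta$ has mean zero, variance $1+o(1)$ and a bounded third absolute moment. The function $\phi(y)=\cos\omega(y-b/2)$ is at least $\sin(\alpha\pi/2)$ on $[0,b]$, and is nonnegative within the distance $\alpha b/2$ of this interval. By Taylor's formula and Markov's inequality, for $y\in[0,b]$,
$$\begin{aligned}\mathbb E_\zeta\bigl[\phi(y+\Delta);\,y+\Delta\in[0,b]\bigr]&\le\mathbb E_\zeta\phi(y+\Delta)+\mathbb P_\zeta\{|\Delta|>\alpha b/2\}\\&\le\phi(y)\bigl(1-\tfrac12\omega^2\,\mathbb E_\zeta\Delta^2\bigr)+O(b^{-3})\le\phi(y)\,e^{-(1-\alpha/2)\omega^2/2}.\end{aligned}$$
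By iteration, the probability in (13) is $O(e^{-(1-\alpha/2)j\omega^2/2})$. Hence
$$r\,\mathbb EW=O(rb^3e^{-\zeta b})=O(r^{-\alpha}\ln^3r)=o(\delta).$$

Take $s\in I^{\le m}$. All its prefixes belong to the selected sets. Starting at level $\ell$, follow them until the change in $y$ first leaves $[0,b]$, and then start again. A piece which exits below has a negative increment. A piece which starts at $s'$ and exits above has an increment at most $W(s')$. The last unfinished piece contributes at most $b$. Thus
$$y(s)\le\max_{p\in[n]^\ell}y(p)+b+\sum_{k=\ell}^{m-1}\sum_{s'\in I^{\le k}}W(s').$$

As $d\to\infty$, the double sum divided by $m$ tends to $r\,\mathbb EW$ in probability. To see this, let $W^J$ count only extensions by at most $J$ indices, with the total truncated at $J$. The inner sums of $W^J$ are bounded, are determined by the first $k+J$ cores, and have the constant conditional mean $r\,\mathbb EW^J$ given the first $k$ cores. They are therefore uncorrelated at distances at least $J$, and Chebyshev's inequality applies. The nonnegative remainder has the mean $r\,\mathbb E(W-W^J)$ per level, which tends to zero as $J\to\infty$.

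With high probability, therefore, $x(s)\le(\nu-(1-\alpha)\delta)m$ for all $s\in I^{\le m}$. Since
$$\delta=\frac{(1-\alpha)^3}{(1+\alpha)^2}\cdot\frac{\pi^2\nu}{2\ln^2r},$$
a sufficiently small $\alpha$ gives the claim. ∎

**Theorem 3.** Let the cores be Gaussian. For $n\ge2$ and $0<\varepsilon<1$ there is $r_0$ such that for every fixed $r\ge r_0$, with high probability, the coefficient (8) of the sweep cross satisfies
$$\frac{\pi^2-\varepsilon}{2\ln^2r}\sqrt{\frac{\ln n}r}\ \le\ \frac{\ln q}d\ \le\ (2+\varepsilon)\sqrt{\frac{\ln n}r}.$$

*Proof.* The left sets of the sweep cross satisfy the conditions of Lemma 8. We have $\lambda_m\ge h_m/\max_{s\in I^{\le m}}\|u(s)\|_2$ and $\nu/\sqrt{2r}=\sqrt{(\ln n)/r}$. Lemmas 7 and 8 thus give, with high probability,
$$\ln\lambda_m\ge m\,\frac{\pi^2-\varepsilon/2}{2\ln^2r}\sqrt{\frac{\ln n}r}.$$

The $nr$ columns $v(j)\in\mathbb R^r$, $j\in[n]\times I^{>m+1}$, are linearly dependent. Choose $c_j$ with $\sum_jc_jv(j)=0$ and $\max|c_j|=1$. By (6), the function $f(p)=\sum_jc_j(\mathcal PR)(p,j)$ of $p\in[n]^m$ is linear in $u(p)$. Together with the interpolation property, this gives
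$$f(p)=L_m(p)f(I^{\le m})=\sum_{s\in I^{\le m}}\sum_jL_{m,s}(p)\,c_j\,R(s,j).$$
Choose $p$ with $\|L_m(p)\|_1=\lambda_m$. The coefficients in the last sum depend on $X$ only, and one of them is at least $\lambda_m/r$ in modulus. Conditioning on $X$ and on all other entries of $R$, we get $|f(p)|\ge\lambda_m/(rd)$ with probability at least $1-2/d$. Since $|f(p)|\le nr|\mathcal PR|$, it follows that $q\ge\lambda_m/(nr^2d)-1$. This proves the lower bound.

For the upper bound, put $\nu_1=(1+\varepsilon/4)\nu$. For large $r$ we have $\ln n+\psi(\pm\nu)\le\nu\nu_1$. By the Chernoff and union bounds, with probability at least $1-2dn^\ell e^{-\nu\sqrt d}$,
$$|x(p)-x(p_{\le\ell})|\le\nu_1(k-\ell)+\sqrt d\qquad\text{for all }p\in[n]^k,\ \ell\le k\le d-\ell.$$
The values of $x$ at level $\ell$ are bounded in probability, and all $\chi_j\le d^{2/\gamma}$ with high probability. The sweep cross is $1$-dominant, so (11) applies and gives, for all $k$,
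$$\ln\lambda_k\le\frac{2\nu_1k}{\sqrt{2r}}+O(\sqrt d),\qquad\ln\lambda'_k\le\frac{2\nu_1(d-k)}{\sqrt{2r}}+O(\sqrt d).$$
By (5), $q\le1+\sum_k\lambda_{k-1}\lambda'_k+\sum_k\lambda_k\lambda'_k$, which proves the upper bound. ∎

## 6. Conclusions and future work

For random tensor trains of fixed mode size and rank, under small noise, the accuracy attainable by two-side nested interpolation depends sharply on the dominance tolerance. For a fixed $\tau<r$, all dominant crosses lose an exponential factor with high probability. At $\tau=r$, the cross through the largest entry loses at most $d^{1+o(1)}$. In this model, the exponential loss is therefore caused by the usual local rule for choosing pivots, and nestedness alone does not force it.

The results are asymptotic in $d$, and they do not conflict with the moderate coefficients observed in [16] at moderate dimensions. They concern formula (3) at the true ranks. Algorithms with additional pivots or with SVD truncation need a separate analysis.

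The rate in Thm. 3 is determined only up to a factor of order $\ln^2r$, and for uniform cores we have no explicit rate. The anchored cross needs the position of the largest entry, and we have not shown how to find it from a few samples. An algorithm which locates a suitable anchor during the sweeps would turn Thm. 2 into a practical guarantee.
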